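# Mirror Descent as Reparametrized Gradient Descent: On the Exact Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Lee and Arora (2022) showed, through Nash's embedding theorem, that every mirror flow in $d$ dimensions is a gradient flow on a reparametrized model. We determine how many parameters this takes. For a potential that is a sum of $n$ log-Gamma ridge functions in general position, the minimum is exactly $\min\{n,d(d+1)/2\}$. The lower bound is local and holds for every smooth parametrization, commuting or not. If time may be warped, the minimum is exactly $\min\{n,d(d+1)/2-1\}$. We also show that every potential needs $d(d+1)/2$ parameters unless it solves one fixed algebraic differential equation. The quadratic cost of the Nash construction is therefore unavoidable, including its leading constant.

## 1 Introduction

A *reparametrization* replaces the variable $w\in\mathbb R^d$ of a loss $L$ by $w=G(x)$, where $x\in\mathbb R^D$. Training then follows the gradient flow
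$$\mathrm dx(t)=-\nabla(L\circ G)(x(t))\,\mathrm dt. \tag{1}$$
For several well-studied models, $w(t)=G(x(t))$ obeys the *mirror flow*
$$\mathrm d\nabla R(w(t))=-\nabla L(w(t))\,\mathrm dt \tag{2}$$
of a convex potential $R$. The potential then describes the implicit bias of training (Gunasekar et al., 2018; Woodworth et al., 2020).

Answering a question of Amid and Warmuth (2020), Li et al. (2022, Theorem 5.1) proved that every smooth potential arises in this way. They embed the metric $\nabla^2R$ isometrically in $\mathbb R^D$ and invert the embedding. General embedding theorems need $D$ of order $d^2$, whereas the familiar examples have $D=d$ or $D=2d$. This leaves a question: *how much overparametrization does a mirror flow really require?*

There are two reasons to expect a linear answer. First, the usual proof that a general metric needs $d(d+1)/2$ dimensions counts the free functions in the metric, and a Hessian metric has only one. Second, the map
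$$w\mapsto \tfrac12\big(w+\nabla R(w),\ w-\nabla R(w)\big) \tag{3}$$
embeds every Hessian metric in $\mathbb R^{2d}$ equipped with the form of signature $(d,d)$; see Hitchin (1997). So an argument that ignores the signature cannot give a bound above $2d$.

We show that the answer is nevertheless quadratic. Write $s_d=d(d+1)/2$. Our contributions are as follows.

- In Section 4 we study potentials $R(w)=\sum_{i=1}^nf_i(\langle a_i,w\rangle)$ whose profiles $f_i$ satisfy no algebraic differential equation, such as $f_i(y)=\ln\Gamma(1+y)$. For directions in general position, the least number of parameters is exactly $\min\{n,s_d\}$ at every initialization (Theorem 4.9). Hence the worst-case cost of global simulation is $d^2/2+O(d)$ (Corollary 4.10).
- The same theorem covers two relaxations. Non-commuting parametrizations save nothing: the lower bound rises by one for each extra dimension of the reachable set. Time warping saves nothing when $n<s_d$, and exactly one parameter when $n\ge s_d$.
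- In Section 5 we show that the maximal cost is typical. A single polynomial inequation in finitely many derivatives of $R$ forces $D\ge s_d$ (Theorem 5.1). This applies to the entropy and the logarithmic barrier of almost every polyhedron given by sufficiently many inequalities (Corollary 5.2).

## 2 Related work

**Reparametrization and mirror flow.** The closest work is Li et al. (2022). We use their setting and their passage from embeddings to parametrizations. They give no lower bound on the overparametrization. Ghai et al. (2022) transfer regret bounds between the two algorithms, assuming a bijective reparametrization with $D=d$. Jacobs et al. (2026) construct reparametrizations for separable steepest mirror flows. Time warping was used by Azulay et al. (2021) and developed further by Vega et al. (2026).

**Isometric embedding.** Analytic metrics embed locally in dimension $s_d$ (Janet, 1926; Cartan, 1927), and generic metrics need that dimension (Gromov and Rokhlin, 1970). For $d\ge3$, however, a generic metric is not Hessian (Amari and Armstrong, 2014). Hyperbolic space is Hessian (Shima, 2007) and needs $2d-1$ dimensions (Cartan, 1919). The earlier lower bounds for Hessian metrics that we know of are of this kind: they come from the Gauss equation and are linear in $d$. They also concern embeddings only, whereas a non-commuting parametrization gives a Riemannian submersion from a larger submanifold.

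**Characteristics and differential algebra.** Characteristic directions of the embedding equations were studied by Berger et al. (1983). Lemma 4.7 is an algebraic form of the classical principle that arbitrary functions enter a solution along characteristics, and its last step adapts Janet's computation. We use the module structure on Kähler differentials due to Johnson (1969). Differential transcendence as an obstruction to representing functions goes back to Hilbert and to Ostrowski (1920). The exact count comes from the orthogonality argument of Lemma 4.8.

## 3 Preliminaries and notations

**Notations.** Throughout, $d\ge2$, $[n]=\{1,\dots,n\}$, and smooth means $C^\infty$. We write $\partial F$ for a Jacobian, $\partial_i=\partial/\partial w_i$, $R_{ij}=\partial_i\partial_jR$, and so on. Over any field, $\langle u,v\rangle=\sum_iu_iv_i$.

A *smooth Legendre function* is a convex $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with the following properties. It is smooth with $\nabla^2R\succ0$ on the nonempty set $W=\operatorname{int}(\operatorname{dom}R)$, and $\|\nabla R\|\to\infty$ at the boundary of $W$. A *time-dependent loss* $L_t$ is $C^1$ in $w$ and piecewise constant in $t$, with finitely many pieces.

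### 3.1 Parametrizations and simulation

A *parametrization with $D$ parameters* is a smooth map $G:M\to W$, where $M$ is a smooth submanifold of $\mathbb R^D$, for example an open set. Gradients are taken in the induced metric, and $\partial G$ has rows $\nabla G_i^\top$. The map $G$ is *commuting* on a set if all Lie brackets $[\nabla G_i,\nabla G_j]$ vanish there.

**Definition 3.1 (Simulation).** Let $x_{\rm init}\in M$ and $w_{\rm init}=G(x_{\rm init})$. The pair $(G,x_{\rm init})$ *simulates $R$ at $w_{\rm init}$ up to time warping* if there is a smooth $\kappa:M\to(0,\infty)$ with the following property. For every time-dependent loss, every solution of (1) from $x_{\rm init}$ satisfies
$$\mathrm d\nabla R(w(t))=-\kappa(x(t))\,\nabla L_t(w(t))\,\mathrm dt,\qquad w(t)=G(x(t)),$$
for as long as it exists in $M$. The simulation is *exact* if $\kappa\equiv1$.

We say $G$ simulates $R$ *globally* if, for each $w_{\rm init}\in W$, some $x_{\rm init}$ gives an exact simulation that reproduces every solution of (2) from $w_{\rm init}$ on its whole interval of existence.

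The least numbers of parameters in the three cases are denoted by
$$D_{\rm warp}(R,w_{\rm init})\ \le\ D_{\rm loc}(R,w_{\rm init})\ \le\ D_{\rm glob}(R).$$
The first two are local quantities, since $M$ may be arbitrarily small.

**Definition 3.2 (Reachable set).** The reachable set $\Omega$ consists of the points obtained from $x_{\rm init}$ by following finitely many of the vector fields $\pm\nabla G_i$ in succession.

By the orbit theorem (Sussmann, 1973), $\Omega$ is an immersed submanifold and each $\nabla G_i$ is tangent to it. Its dimension can exceed $d$ when $G$ is not commuting.

### 3.2 Upper bounds from embeddings

The next lemma is the construction of Li et al. (2022), with a conformal factor added. See Appendix B for a proof.

**Lemma 3.3.** *Let $W'\subseteq W$ be open, and let $F:W'\to\mathbb R^D$ be a smooth embedding with $\partial F^\top\partial F=c\,\nabla^2R$ for a smooth $c>0$. Then some parametrization on an open subset of $\mathbb R^D$ simulates $R$ up to time warping at every point of $W'$. The simulation is exact if $c\equiv1$, and global if in addition $W'=W$.*

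**Theorem 3.4 (Classical embedding theorems).** *Consider a $d$-dimensional Riemannian manifold.*

*(a) If it is real analytic, each point has a neighborhood with an analytic isometric embedding in $\mathbb R^{s_d}$ (Janet, 1926; Cartan, 1927).*

*(b) If it is real analytic, each point has a neighborhood with an analytic conformal embedding in $\mathbb R^{s_d-1}$ (Jacobowitz and Moore, 1973).*

*(c) If it is smooth, it has a smooth isometric embedding in $\mathbb R^{s_d+2d+3}$ (Gromov, 1986; Günther, 1991).*

## 4 A mirror flow with $n$ ridge terms needs $\min\{n,s_d\}$ parameters

### 4.1 Ridge potentials

**Definition 4.1 (General position).** Nonzero vectors $a_1,\dots,a_n$ that span $\mathbb R^d$ are in *general position* if the following holds for every $j$. Any set of at most $d(d-1)/2$ of the quadratic forms $\langle a_i,\cdot\rangle^2$, $i\ne j$, is linearly independent on the hyperplane $a_j^\perp$.

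In particular, no two of the vectors are proportional. Each requirement says that the chosen squares and the $d$ products $w_l\langle a_j,w\rangle$ are linearly independent. This is a rank condition, and it can be met because squares span all quadratic forms. So general position holds outside a proper algebraic set defined over $\mathbb Q$. It holds almost surely for Gaussian vectors, and it holds for some rational vectors.

**Definition 4.2 (Ridge potential).** A *profile* is a smooth Legendre function $f$ of one variable that is real analytic on the interior of its domain, an interval containing $0$. It is *differentially transcendental* if $f',f'',\dots$ are algebraically independent over $\mathbb R$. A *ridge potential* is a function
$$R(w)=\sum_{i=1}^nf_i(\langle a_i,w\rangle),$$
where the $f_i$ are profiles and the $a_i$ span $\mathbb R^d$.

A ridge potential is an analytic Legendre function. Indeed, put $y_i=\langle a_i,w\rangle$. Each term of $\langle\nabla R(w),w\rangle=\sum_iy_if_i'(y_i)$ is at least $y_if_i'(0)$, and at a boundary point of $W$ some term tends to $+\infty$.

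**Example 4.3 (Log-Gamma potential).** The Gamma function satisfies no algebraic differential equation (Hölder, 1887). Hence $\ln\Gamma(1+y)$ is a differentially transcendental profile. The potential
$$R(w)=\sum_{i=1}^n\ln\Gamma(1+\langle a_i,w\rangle)$$
is the log-partition function of $n$ independent Gamma variables whose shape parameters are affine in $w$. For explicit directions in general position, take the entries to be $e^{\sqrt q}$ for distinct primes $q$. These are algebraically independent by the Lindemann–Weierstrass theorem. When $d=3$, it is enough that no three directions be coplanar, so $a_i=(1,i,i^2)$ works.

### 4.2 Main lower bound

We first put an arbitrary simulation in a normal form. The three lemmas of this subsection are proved in Appendix C.

**Lemma 4.4.** *Suppose $(G,x_{\rm init})$ simulates $R$ up to time warping. Then*
$$\partial G\,\partial G^\top=\kappa\,(\nabla^2R\circ G)^{-1}\quad\text{on }\Omega, \tag{4}$$
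*and $p:=\dim\Omega-d\ge0$. After permuting and translating the coordinates of $\mathbb R^D$, a neighborhood of $x_{\rm init}$ in $\Omega$ is parametrized by a smooth map $F(w,z)$, defined near $(w_{\rm init},0)\in\mathbb R^d\times\mathbb R^p$, such that*
$$F_b=z_b\quad(b\in[p]),\qquad \langle\Pi\,\partial_iF,\Pi\,\partial_jF\rangle=c\,R_{ij}\quad(i,j\in[d]). \tag{5}$$
*Here $Z=\partial F/\partial z$, $\Pi=I-Z(Z^\top Z)^{-1}Z^\top$ and $c=1/(\kappa\circ F)$. When $p=0$, we set $\Pi=I$.*

We will use only the Taylor series of this identity. For Section 5, we allow its coefficients to lie in any ordered field.

**Definition 4.5 (Formal simulation).** Let $\Bbbk\supseteq\mathbb R$ be an ordered field and let $\omega\in\{0,1\}$. A *formal simulation of type $(D,p,\omega)$* consists of power series $F\in\Bbbk[[w,z]]^D$, $R\in\Bbbk[[w]]$ and $c\in\Bbbk[[w,z]]$ satisfying (5), with $\nabla^2R(0)\succ0$ and $c(0)>0$. If $\omega=0$, we require $c=1$.

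The top $p\times p$ block of $Z$ is the identity, so $Z^\top Z$ is invertible at the origin and $\Pi$ is well defined.

Let $K$ be the fraction field of $\Bbbk[[w,z]]$. It can be ordered by the sign of the lowest term in graded lexicographic order. Therefore
$$v\in K^D,\quad\langle v,v\rangle=0\quad\Longrightarrow\quad v=0. \tag{6}$$
This is the property that fails for the indefinite embedding (3).

Let $H=\Pi K^D$, which has dimension $D-p$. Define
$$\gamma_i=-(Z^\top Z)^{-1}Z^\top\partial_iF,\qquad X_i=\partial_i+\sum_{b=1}^p\gamma_{ib}\,\partial_{z_b},$$
$$e_i=X_iF=\Pi\,\partial_iF,\qquad B_{ij}=\Pi X_ie_j,\qquad g_{ij}=\langle e_i,e_j\rangle=cR_{ij}.$$
Since $\Pi Z=0$, the derivatives of $\gamma_j$ drop out of $B_{ij}$. Thus
$$B_{ij}=\Pi\,\partial^2F(X_i,X_j)=B_{ji}, \tag{7}$$
where $\partial^2F$ is the Hessian of $F$ in $(w,z)$. We write $e(\xi)=\sum_i\xi_ie_i$, and define $B(\xi,\eta)$ and $g(\xi,\eta)$ bilinearly. Linear changes of $w$ preserve (5), and $e,B,g$ transform as tensors under them.

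Now fix a field of constants $\Bbbk_0\in\{\mathbb Q,\mathbb R\}$.

**Definition 4.6 (Free direction).** A nonzero $a\in\Bbbk_0^d$ is *free* if there are $\Bbbk_0$-linear coordinates with $w_d=\langle a,w\rangle$, and a $\Bbbk_0$-linear combination $\varphi$ of partial derivatives of $R$, such that for every $N\ge0$,
$$\partial_d^{N+1}\varphi\ \text{ is transcendental over }\ \Bbbk_0\big(\partial^\alpha\varphi:\alpha_d\le N\big).$$

Informally, differentiating $R$ across the hyperplane $a^\perp$ keeps producing new information, which $F$ has to supply. The next lemma turns this into a rank-one variation of the second derivatives of $F$.

**Lemma 4.7.** *Consider a formal simulation with a free direction $a$, and let $S=\{\xi\in\Bbbk_0^d:\langle a,\xi\rangle=0\}$. There are a derivation $\delta$ of $K$ over $\Bbbk_0$, a nonzero $u\in H$ and a scalar $\theta\in K$ such that:*

*(a) $\delta$ kills all first derivatives of $F$, and $\delta B(\xi,\eta)=\langle a,\xi\rangle\langle a,\eta\rangle\,u$ for all $\xi,\eta\in\Bbbk_0^d$;*

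*(b) $\langle u,e(\xi)\rangle=0$ and $\langle u,B(\xi,\eta)\rangle=\omega\theta\,g(\xi,\eta)$ for all $\xi,\eta\in S$.*

With $n$ free directions we obtain $n$ nonzero vectors $u_i\in H$. If they were pairwise orthogonal, we would have $\dim H\ge n$. They need not be, so we enlarge each $u_j$ to a subspace closed under all the derivations. Each $u_i$ that is not orthogonal to this subspace adds a dimension to it, until the quadratic forms on $a_j^\perp$ are exhausted. A greedy choice of subspaces then gives the full count.

**Lemma 4.8.** *If a formal simulation of type $(D,p,\omega)$ has $n$ free directions in general position, then*
$$D-p\ \ge\ \min\{n,\ s_d-\omega\}.$$

We can now state and prove the main result.

**Theorem 4.9.** *Let $R$ be a ridge potential with $n$ directions in general position and differentially transcendental profiles. Let $w_{\rm init}\in W$ be arbitrary.*

*(a) Every exact simulation at $w_{\rm init}$ satisfies*
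$$D\ \ge\ \min\{n,s_d\}+(\dim\Omega-d).$$
*Every simulation up to time warping satisfies the same bound with $s_d-1$ in place of $s_d$.*

*(b) The minimal numbers of parameters are*
$$D_{\rm loc}(R,w_{\rm init})=\min\{n,s_d\},\qquad D_{\rm warp}(R,w_{\rm init})=\min\{n,s_d-1\}.$$
*If $n\le s_d$, then also $D_{\rm glob}(R)=n$.*

*(c) An exact simulation with the minimal number of parameters is commuting on its reachable set.*

*Proof of Theorem 4.9.* (a) Expand the normal form of Lemma 4.4 in Taylor series at $(w_{\rm init},0)$. This gives a formal simulation over $\Bbbk=\Bbbk_0=\mathbb R$, with $\omega=0$ in the exact case and $\omega=1$ otherwise.

Fix $i\in[n]$. For each $j\neq i$, choose $\xi_j$ with $\langle a_j,\xi_j\rangle=0$ and $\langle a_i,\xi_j\rangle=1$. Then
$$\varphi:=\Big(\prod_{j\ne i}\partial_{\xi_j}\Big)R=f_i^{(n-1)}(\langle a_i,w\rangle).$$
In coordinates with $w_d=\langle a_i,w\rangle$, the only nonzero derivatives of $\varphi$ are $\partial_d^N\varphi=f_i^{(n-1+N)}$, $N\ge0$. These functions are algebraically independent. So are their Taylor series, because $f_i$ is analytic. Hence every $a_i$ is free, and Lemma 4.8 gives the bound.

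(b) Define $F:W\to\mathbb R^n$ by
$$F_i(w)=\int_0^{\langle a_i,w\rangle}\sqrt{f_i''(y)}\,\mathrm dy.$$
This is an injective linear map followed by a diffeomorphism of open boxes, so it is an embedding. It satisfies $\partial F^\top\partial F=\sum_if_i''a_ia_i^\top=\nabla^2R$. Lemma 3.3 gives $D_{\rm glob}\le n$. Lemma 3.3 and Theorem 3.4(a,b) give $D_{\rm loc}\le s_d$ and $D_{\rm warp}\le s_d-1$. These upper bounds match part (a).

(c) By (a), such a simulation has $\dim\Omega=d$. By (4), $G|_\Omega$ is then a local diffeomorphism that carries $\nabla G_i$ to the $i$-th column of $(\nabla^2R)^{-1}$. These columns are the coordinate vector fields of the chart $w\mapsto\nabla R(w)$, so they commute. ∎

Some assumption on the profiles is necessary: quadratic profiles give $D_{\rm glob}=d$ for every $n$.

Taking $n=s_d$ in Example 4.3 and using Theorem 3.4(c), we see how far the theorem of Li et al. (2022) can be improved.

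**Corollary 4.10.** *Over all smooth Legendre functions on $\mathbb R^d$,*
$$\frac{d(d+1)}2\ \le\ \max_RD_{\rm glob}(R)\ \le\ \frac{d(d+1)}2+2d+3.$$
*Over analytic Legendre functions, the maximum of $D_{\rm loc}$ is exactly $d(d+1)/2$.*

## 5 Almost every mirror flow needs $s_d$ parameters

Differential transcendence is a condition on infinitely many derivatives. The next theorem shows that finitely many derivatives can already force the maximal cost. For a polynomial $P$ in variables $(Y_\alpha)$, write $P[R](w)$ for its value at $Y_\alpha=\partial^\alpha R(w)$.

**Theorem 5.1.** *For every $d\ge2$ there are an integer $r$ and a nonzero integer polynomial $P$ in the variables $(Y_\alpha)_{2\le|\alpha|\le r}$ with the following property. For every smooth Legendre function $R$ and every $w_{\rm init}\in W$, either $P[R]$ vanishes on a neighborhood of $w_{\rm init}$, or*
$$D_{\rm loc}(R,w_{\rm init})\ge s_d\quad\text{and}\quad D_{\rm warp}(R,w_{\rm init})\ge s_d-1.$$
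*In the second case, both bounds are equalities if $R$ is analytic.*

So the lower bounds hold whenever the Taylor polynomial of degree $r$ at $w_{\rm init}$ lies in a fixed open set of full measure. They also reach elementary potentials.

**Corollary 5.2.** *Let $f(y)=(1+y)\ln(1+y)$ or $f(y)=-\ln(1+y)$, and let $n\ge\binom{d+r}{d}$. For almost every $(a_1,\dots,a_n)$, the potential $R(w)=\sum_if(\langle a_i,w\rangle)$ has $D_{\rm loc}=s_d$ and $D_{\rm warp}=s_d-1$ at every point of $W$.*

Both proofs are in Appendix D. The integer $r$ comes from a compactness argument, and we obtain no bound on it. This leaves the following question.

**Open Question:** For the entropy profile and generic directions, is $D_{\rm loc}=\min\{n,s_d\}$ for every $n\ge d$?

## 6 Conclusion

We found the exact number of parameters with which gradient flow can simulate the mirror flow of a differentially transcendental ridge potential in general position. One parameter per term is optimal until the count reaches $d(d+1)/2$, and a generic potential needs that many. Non-commuting parametrizations do not reduce this cost, and time warping reduces it by at most one. Our bounds concern smooth parametrizations that reproduce trajectories without error. Approximate simulation and parametrizations of low regularity are not addressed.

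## References

- Amari, S. and Armstrong, J. (2014). Curvature of Hessian manifolds. *Differential Geom. Appl.* 33.
- Amid, E. and Warmuth, M. K. (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS*.
- Azulay, S., Moroshko, E., Nacson, M. S., Woodworth, B., Srebro, N., Globerson, A. and Soudry, D. (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*.
- Berger, E., Bryant, R. and Griffiths, P. (1983). The Gauss equations and rigidity of isometric embeddings. *Duke Math. J.* 50.
- Cartan, É. (1919). Sur les variétés de courbure constante d'un espace euclidien ou non-euclidien. *Bull. Soc. Math. France* 47, continued in 48 (1920).
- Cartan, É. (1927). Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien. *Ann. Soc. Polon. Math.* 6.
- Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
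- Ghai, U., Lu, Z. and Hazan, E. (2022). Non-convex online learning via algorithmic equivalence. arXiv:2205.15235.
- Gromov, M. (1986). *Partial Differential Relations*. Springer.
- Gromov, M. and Rokhlin, V. (1970). Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys* 25.
- Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Günther, M. (1991). Isometric embeddings of Riemannian manifolds. *Proc. ICM Kyoto 1990*.
- Hitchin, N. (1997). The moduli space of special Lagrangian submanifolds. *Ann. Scuola Norm. Sup. Pisa* 25.
- Hölder, O. (1887). Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.* 28.
- Jacobowitz, H. and Moore, J. D. (1973). The Cartan–Janet theorem for conformal embeddings. *Indiana Univ. Math. J.* 23.
- Jacobs, T., Zhou, C. and Burkholz, R. (2026). Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.
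- Janet, M. (1926). Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien. *Ann. Soc. Polon. Math.* 5.
- Johnson, J. (1969). Kähler differentials and differential algebra. *Ann. of Math.* 89.
- Li, Z., Wang, T., Lee, J. D. and Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036.
- Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8.
- Shima, H. (2007). *The Geometry of Hessian Structures*. World Scientific.
- Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.
- Vega, C., Molinari, C., Rosasco, L. and Villa, S. (2026). Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.
- Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D. and Srebro, N. (2020). Kernel and rich regimes in overparametrized models. *COLT*.

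## A Related basics for differential algebra

Let $\Bbbk_0\subseteq K'\subseteq K$ be fields of characteristic zero. A *derivation of $K$ over $K'$* is an additive map $K\to K$ that obeys the Leibniz rule and vanishes on $K'$. Derivations act entrywise on vectors and matrices. Let $\mathbf d:K\to\Omega^1_{K/\Bbbk_0}$ be the universal derivation into the space of Kähler differentials, and let $\overline{K'}$ be the algebraic closure of $K'$ inside $K$.

**Fact A.1** (Eisenbud, 1995, Chapter 16). *An element $y\in K$ lies in $\overline{K'}$ if and only if $\mathbf dy$ is in the $K$-span of $\mathbf dK'$. If $y\notin\overline{K'}$, then some derivation of $K$ over $K'$ is nonzero at $y$.*

**Fact A.2.** *A derivation of $K$ that maps $K'$ into $\overline{K'}$ preserves $\overline{K'}$.*

This follows by differentiating the minimal polynomial equation of an element of $\overline{K'}$.

**Fact A.3** (Johnson, 1969). *Let $\partial^{(1)},\dots,\partial^{(l)}$ be commuting derivations of $K$ over $\Bbbk_0$. The rule*
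$$\partial(x\,\mathbf dy)=(\partial x)\,\mathbf dy+x\,\mathbf d(\partial y)$$
*makes $\Omega^1_{K/\Bbbk_0}$ a left module over the ring of differential operators $K[\partial^{(1)},\dots,\partial^{(l)}]$.*

This ring is left Noetherian, because its associated graded ring is a polynomial ring over $K$. The submodule generated by $\mathbf dy$ is the $K$-span of the differentials of $y$ and of its iterated derivatives.

## B Omitted proofs in Section 3

*Proof of Lemma 3.3.* Let $U$ be a tubular neighborhood of $F(W')$, with normal projection $\pi$. Set $G=F^{-1}\circ\pi$. On $F(W')$, the differential of $\pi$ is the orthogonal projection onto the tangent space. Hence, there,
$$\partial G=(\partial F^\top\partial F)^{-1}\partial F^\top,\qquad \partial G\,\partial G^\top=c^{-1}(\nabla^2R)^{-1}.$$
The fields $\nabla G_i$ are therefore tangent to $F(W')$, which is closed in $U$. A solution of (1) follows a piecewise continuous linear combination of these smooth fields, so it stays in $F(W')$ if it starts there. The chain rule now gives Definition 3.1 with $\kappa=1/(c\circ G)$. If $c\equiv1$, the first identity also shows that $F(w(t))$ solves (1) whenever $w(t)$ solves (2) in $W'$. ∎

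## C Omitted proofs in Section 4

### C.1 The normal form

*Proof of Lemma 4.4.* Any $x\in\Omega$ is reached by (1) under a time-dependent loss whose pieces are of the form $\pm w_i$. Continue from $x$ with the loss $-w_j$, and take the right derivative in Definition 3.1. This shows that $\nabla^2R(G(x))\,\partial G(x)\,\nabla G_j(x)$ is $\kappa(x)$ times the $j$-th basis vector, which is (4).

So the $\nabla G_i$ are linearly independent and tangent to $\Omega$, and $G|_\Omega$ is a submersion. Complete $G_1,\dots,G_d$ to a chart $(w,z)$ of $\Omega$ at $x_{\rm init}$ using $p$ of the ambient coordinates. We may assume that these are the first $p$ coordinates and that they vanish at $x_{\rm init}$. Let $F$ be the inverse of the chart. Then $F_b=z_b$ and $G(F(w,z))=w$.

Differentiating the last identity gives $\partial G\,Z=0$ and $\langle\nabla G_i,\partial_jF\rangle=\mathbf 1\{i=j\}$. Thus $(\nabla G_i)_i$ and $(\Pi\,\partial_jF)_j$ are dual bases of the $d$-dimensional space $T\Omega\cap(\operatorname{range}Z)^\perp$. Their Gram matrices are inverse to each other, so (4) gives (5). ∎

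### C.2 A free direction gives a rank-one variation

*Proof of Lemma 4.7.* Use the coordinates and the series $\varphi$ of Definition 4.6. Then $S$ is spanned by the first $d-1$ basis vectors. Call the derivations $\partial_1,\dots,\partial_{d-1},\partial_{z_1},\dots,\partial_{z_p}$ *tangential*. Define two subfields of $K$:

- $K_0$ is generated over $\Bbbk_0$ by $R$, $\partial_dR$, the entries of $F$, and all their iterated tangential derivatives.
- $K_1$ is generated over $K_0$ by the entries of $\partial_dF$ and all their iterated tangential derivatives.

Tangential derivations preserve both fields.

**Step 1: locating the basic quantities.** The entries of $\Pi$ lie in $K_0$. For $i<d$, so do those of $\gamma_i$, and hence $X_i$ preserves $K_0$. Thus $e_i$ and $B_{ij}$ have entries in $K_0$ for $i,j<d$. The entries of $\gamma_d$ and $e_d$ lie in $K_1$. Since $d\ge2$, equation (5) gives
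$$c=\langle e_1,e_1\rangle/R_{11}\in K_0,\qquad R_{dd}=\langle e_d,e_d\rangle/c\in K_1.$$
Checking on generators, we conclude that
$$\partial_dK_0\subseteq K_1,\qquad X_dK_0\subseteq K_1. \tag{8}$$

**Step 2: some entry of $\partial_d^2F$ is transcendental over $K_1$.** Suppose that all entries lie in $\overline{K_1}$. Tangential derivations preserve $\overline{K_1}$ by Fact A.2. Together with (8), this shows that $\partial_d$ maps every generator of $K_1$ into $\overline{K_1}$. By Fact A.2 again, $\partial_d$ preserves $\overline{K_1}$. So $\overline{K_1}$ contains all partial derivatives of $R$, and in particular every $\partial_d^N\varphi$.

Apply Fact A.3 to the tangential derivations. The $K$-span $E$ of $\mathbf dK_1$ is a module with $2D+2$ generators, namely the differentials of $R$, $\partial_dR$ and the entries of $F$ and $\partial_dF$. Hence $E$ is Noetherian. By Fact A.1, it contains every $\mathbf d(\partial_d^N\varphi)$.

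Let $E_N\subseteq E$ be the submodule generated by $\mathbf d\varphi,\dots,\mathbf d(\partial_d^N\varphi)$. Since $\varphi$ does not depend on $z$,
$$E_N=\operatorname{span}_K\{\mathbf d(\partial^\alpha\varphi):\alpha\in\mathbb N^d,\ \alpha_d\le N\}.$$
The increasing chain $(E_N)$ stabilizes, so $\mathbf d(\partial_d^{N+1}\varphi)\in E_N$ for some $N$. By Fact A.1, this contradicts the freeness of $a$.

**Step 3: proof of (a).** By Step 2 and Fact A.1, there is a derivation $\delta$ of $K$ over $K_1$ with
$$v:=\delta(\partial_d^2F)\ne0.$$
Set $u=\Pi v$. The first $p$ entries of $v$ vanish, because $F_b=z_b$. On the other hand, the first $p$ entries of a vector $Zy$ are those of $y$. Hence $v\notin\operatorname{range}Z=\ker\Pi$, and $u\ne0$.

The field $K_1$ contains the entries of $\Pi$, of all $\gamma_i$, of all first derivatives of $F$, and of all second derivatives other than $\partial_d^2F$. By (7), we get $\delta B_{dd}=u$, and $\delta B_{ij}=0$ for $(i,j)\neq(d,d)$. This is (a).

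**Step 4: proof of (b).** Consider the additive map $\varepsilon=\delta\circ X_d:K_1\to K$. It obeys the Leibniz rule because $\delta$ kills $K_1$, and it vanishes on $K_0$ by (8). Also,
$$\Pi\,\varepsilon e_d=\delta(\Pi X_de_d)=\delta B_{dd}=u.$$
Therefore
$$\varepsilon\langle y,e_d\rangle=\langle y,u\rangle\qquad\text{for every }y\in H\cap K_0^D. \tag{9}$$
For $i<d$, we have $\langle e_i,e_d\rangle=cR_{id}\in K_0$. So (9) gives $\langle e_i,u\rangle=0$.

Next, $X_lg_{ij}=\langle B_{li},e_j\rangle+\langle B_{lj},e_i\rangle$ for all indices. By the symmetry of $B$,
$$2\langle B_{ij},e_d\rangle=X_ig_{jd}+X_jg_{id}-X_dg_{ij}.$$
Substitute $g=c\nabla^2R$, and use that $R$ does not depend on $z$. For $i,j<d$, we obtain
$$2\langle B_{ij},e_d\rangle+(X_dc)R_{ij}=cR_{ijd}+(X_ic)R_{jd}+(X_jc)R_{id}\ \in K_0.$$
Here $X_dc\in K_1$ and $R_{ij}\in K_0$. Applying $\varepsilon$ and using (9) gives
$$2\langle B_{ij},u\rangle=-\varepsilon(X_dc)\,R_{ij}.$$
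Take $\theta=-\varepsilon(X_dc)/(2c)$. If $\omega=0$, then $c=1$ and $\theta=0$. So (b) holds for both values of $\omega$. ∎

### C.3 Counting orthogonal variations

*Proof of Lemma 4.8.* Let $a_1,\dots,a_n$ be the free directions, and let $S_i,\delta_i,u_i$ be given by Lemma 4.7. Every $\delta_i$ kills the first derivatives of $F$, and hence kills $\Pi$, $e$ and $g$.

Call a subspace of $K^D$ *stable* if every $\delta_i$ maps it into itself. Intersections of stable subspaces are stable. By the Leibniz rule, so are their orthogonal complements. Let $N_j$ be the smallest stable subspace containing $u_j$.

The subspace $H\cap e(S_j)^\perp$ is stable and contains $u_j$. It has codimension $d-1$ in $H$, because $g$ is invertible. Thus $N_j\subseteq H$ and
$$D-p\ \ge\ d-1+\dim N_j. \tag{10}$$

**Step 1: the structure of $N_j$.** Fix $j$ and a $\Bbbk_0$-basis of $S_j$. Identify $K$-valued symmetric bilinear forms on $S_j$ with symmetric matrices. They form a $K$-vector space of dimension $t=d(d-1)/2$. In this space, define
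$$q_i=\big(\langle a_i,\cdot\rangle\langle a_i,\cdot\rangle\big)\big|_{S_j},\qquad h=\omega\,g|_{S_j},\qquad \Lambda\nu=\langle\nu,B(\cdot,\cdot)\rangle\big|_{S_j}\quad(\nu\in K^D).$$
Then $q_j=0$, and all the $\delta_i$ kill $h$ and $q_1,\dots,q_n$. Lemma 4.7 gives $\Lambda u_j\in Kh$ and
$$\delta_i(\Lambda\nu)=\Lambda(\delta_i\nu)+\langle\nu,u_i\rangle\,q_i. \tag{11}$$
Set
$$V=\Lambda(N_j)+Kh,\qquad T_j=\{i\ne j:q_i\in V\},\qquad Y=Kh+\operatorname{span}_K\{q_i:i\in T_j\}.$$
We have $Y\subseteq V$. Every $\delta_i$ preserves $Y$, since it kills a spanning set.

Consider the subspace $N'=\{\nu\in N_j:\Lambda\nu\in Y\}$, which contains $u_j$. Let $\nu\in N'$ and $i\in[n]$. By (11) and the stability of $N_j$,
$$\langle\nu,u_i\rangle\,q_i=\delta_i(\Lambda\nu)-\Lambda(\delta_i\nu)\in V.$$
If $i\notin T_j\cup\{j\}$, then $q_i\notin V$, which forces $\langle\nu,u_i\rangle=0$. For every other $i$, we have $q_i\in Y$. In both cases (11) gives $\Lambda(\delta_i\nu)\in Y$. So $N'$ is stable, and $N'=N_j$ by minimality.

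This has two consequences. First, for $i\notin T_j\cup\{j\}$, the vector $u_i$ lies in the stable subspace $N_j^\perp$. Hence
$$N_i\perp N_j\qquad\text{for all }i\notin T_j\cup\{j\}. \tag{12}$$
Second, $V=Y$, so $\Lambda$ induces a surjection $N_j\to Y/Kh$. Its kernel contains $u_j\ne0$. Hence
$$\dim N_j\ \ge\ 1+\dim(Y/Kh). \tag{13}$$

**Step 2: the dependent case.** Suppose that, for some $j$, the forms $(q_i)_{i\in T_j}$ are linearly dependent modulo $Kh$. We claim that
$$\dim Y\ge\min\{n-1,t\}.$$
The $q_i$ have entries in $\Bbbk_0$, so their linear independence over $K$ is the same as over $\Bbbk_0$. If $(q_i)_{i\in T_j}$ is itself dependent, general position gives $|T_j|>t$ and $\dim Y=t$.

Otherwise $\omega=1$, and $g|_{S_j}$ lies in the span of $(q_i)_{i\in T_j}$. We show that every $q_l$, $l\in[n]$, lies in this span. If some $q_l$ does not, choose a linear functional with coefficients in $\Bbbk_0$ that vanishes on the span but not at $q_l$. Composing it with restriction to $S_j$ gives a symmetric matrix $A\in\Bbbk_0^{d\times d}$ such that
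$$\operatorname{tr}(A\nabla^2R)=0,\qquad a_l^\top Aa_l\ne0.$$
Let $\varphi$ be the series of Definition 4.6 for $a_l$. Then $\operatorname{tr}(A\nabla^2\varphi)=0$. In the coordinates of that definition, the coefficient of $\partial_d^2\varphi$ in this equation is $a_l^\top Aa_l$. So $\partial_d^2\varphi$ is a $\Bbbk_0$-linear combination of derivatives $\partial^\alpha\varphi$ with $\alpha_d\le1$, contradicting freeness. Thus $Y$ contains every $q_l$, and the claim follows from general position.

Since $\dim Kh\le\omega$ and $d+t=s_d$, the claim together with (10) and (13) yields
$$D-p\ \ge\ d+\min\{n-1,t\}-\omega\ \ge\ \min\{n,s_d-\omega\}.$$
The last inequality uses $d\ge2$.

**Step 3: the independent case.** In the remaining case, (13) gives $\dim N_j\ge1+|T_j|$ for every $j$. Choose $j_1\in[n]$ and remove $\{j_1\}\cup T_{j_1}$ from $[n]$. Choose $j_2$ among the remaining indices and remove $\{j_2\}\cup T_{j_2}$. Continue until no index remains.

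By (12), the spaces $N_{j_1},N_{j_2},\dots$ are pairwise orthogonal. By (6), their sum is direct. They lie in $H$, and the removed sets cover $[n]$, so
$$D-p\ \ge\ \sum_l\dim N_{j_l}\ \ge\ \sum_l\big(1+|T_{j_l}|\big)\ \ge\ n.\qquad∎$$

## D Omitted proofs in Section 5

*Proof of Theorem 5.1.* Fix a type $(D,p,\omega)$ with $0\le p\le D<s_d-\omega$. We claim that some nonzero integer polynomial in finitely many of the variables $(Y_\alpha)_{|\alpha|\ge2}$ vanishes at $(\partial^\alpha R(0))_\alpha$ for every real formal simulation of this type.

Suppose not. List all nonzero integer polynomials in these variables as $P_1,P_2,\dots$. For each $l$, choose a real formal simulation $(F^{(l)},R^{(l)},c^{(l)})$ of this type with
$$(P_1\cdots P_l)[R^{(l)}](0)\ne0.$$
Let $\Bbbk$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. It is an ordered field. Define power series $F,R,c$ over $\Bbbk$ by taking the class of each sequence of coefficients.

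After multiplication by $\det(Z^\top Z)$, condition (5) is a list of polynomial equations over $\mathbb Z$, each in finitely many coefficients. The conditions $c(0)>0$ and $\nabla^2R(0)\succ0$ are finitely many polynomial inequalities. All of these pass to the ultrapower, as does the condition $c=1$ when $\omega=0$. So $(F,R,c)$ is a formal simulation over $\Bbbk$ of the same type.

For each $i$, we have $P_i[R^{(l)}](0)\ne0$ for all $l\ge i$. Hence $P_i[R](0)\neq0$. The series $\partial^\alpha R$, $|\alpha|\ge2$, are therefore algebraically independent over $\mathbb Q$. A rational linear change of coordinates acts invertibly on the derivatives of each order, so it preserves this independence.

It follows that every nonzero $a\in\mathbb Q^d$ is free over $\Bbbk_0=\mathbb Q$: take $\varphi=\partial_d^2R$ in coordinates with $w_d=\langle a,w\rangle$. Apply Lemma 4.8 to $s_d$ rational directions in general position. It gives $D-p\ge s_d-\omega$, a contradiction. This proves the claim.

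Let $P$ be the product of the polynomials obtained for the finitely many types, and let $r\ge2$ bound the orders of its variables. Suppose that one of the two lower bounds fails at $w_{\rm init}$. Then Lemma 4.4 gives a smooth solution of (5) of one of these types. Its Taylor series at $(w,0)$ is a real formal simulation for every $w$ near $w_{\rm init}$. Hence $P[R]$ vanishes near $w_{\rm init}$.

For analytic $R$, the matching upper bounds follow from Lemma 3.3 and Theorem 3.4(a,b). ∎

*Proof of Corollary 5.2.* Both profiles satisfy $f^{(l)}(0)\ne0$ for all $l\ge2$. Define
$$\psi(a)=\big(f^{(|\alpha|)}(0)\,a^\alpha\big)_{2\le|\alpha|\le r}\in\mathbb R^N,\qquad N\le\binom{d+r}{d}\le n.$$
Then $(\partial^\alpha R(0))_\alpha=\sum_{i=1}^n\psi(a_i)$.

No nontrivial linear combination of the components of $\psi$ is constant. So the first partial derivatives of $\psi$, taken over all points, span $\mathbb R^N$. Choose $N$ of them that form a basis, and use their base points as $a_1,\dots,a_N$. The map $(a_1,\dots,a_n)\mapsto\sum_i\psi(a_i)$ is a submersion at such a tuple, so its image has nonempty interior.

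Consequently $P[R](0)$ is a nonzero polynomial in $(a_1,\dots,a_n)$. For almost every tuple it is nonzero and the $a_i$ span $\mathbb R^d$. In that case $P[R]$ is a nonzero analytic function on the connected set $W$, so it vanishes on no nonempty open set. Theorem 5.1 then applies at every point of $W$. ∎
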